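# Quickest Change Detection over a Finite Horizon with an Anticipating Change-Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite horizon change detection problem is considered in which the change-point is selected by an opponent who sees a possibly noisy preview of the next $h$ observations. The minimum latency is determined to first order in the horizon $T$, for every memoryless preview and every limit of $h/\log T$. It ranges from $(\log T)/I$, where $I$ is the Kullback–Leibler divergence, to $(\log T)/\Gamma$, where $\Gamma$ is the Chernoff information. One detector, built from cascaded cumulative sum (CuSum) statistics, is first-order optimal in all cases without knowing the horizon or the preview. The loss of the ordinary time-varying threshold CuSum test against a perfect preview is computed. For a perfect and unlimited preview, the minimum latency is found up to an additive constant, together with the second-order cost of not knowing the horizon. The results are made explicit for a Gaussian mean shift.

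## I. Introduction

In quickest change detection (QCD), the distribution of a data stream changes at an unknown time, and a detector must react promptly while raising few false alarms [1], [2]. Huang and Veeravalli [3], [4] introduced a formulation with a finite horizon $T$. The probability of a false alarm by time $T$ is constrained, and performance is measured by the *latency*, a deadline that is met with high probability at each fixed change-point. They showed that the optimal latency is of order $\log T$, and that a CuSum test with a time-varying threshold (TVT-CuSum) attains this order. For fixed change-points and a vanishing false alarm level, a lower bound with the Kullback–Leibler constant is given in [5, Theorem 7.2].

The factor $\log T$ arises because the noise has about $T$ opportunities to imitate a change. It also has about $T$ opportunities to conceal one. These do not matter when the change-point is fixed in advance. They do matter when the change is timed by someone who can forecast the disturbances, such as an intruder who knows the upcoming load on a monitored system. How much latency does such foresight cost, and what should the detector do about it?

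We answer this question for an opponent who previews $h\approx\eta\log T$ observations. The optimal latency is $(\ell(\eta)+o(1))\log T$, with $\ell$ given by the single-letter formula (5). For a perfect preview there are three regimes:

- Up to $h\approx\log T/D(f_0\|f_1)$, each step of foresight costs a full step of latency.
- Beyond that point the previewed observations retain usable evidence, and the TVT-CuSum test is first-order suboptimal even as its parameter $r$ tends to $1$.
- From $h\approx(\log T)/\Gamma$ on, the latency stays at $(\log T)/\Gamma$.

We are not aware of earlier results on this problem. Change-points that depend on past observations underlie Lorden's criterion [6], [7]. Moustakides [8], [9] allows the mechanism imposing the change to have its own information, but requires it to be causal. The existence of atypical windows of logarithmic length is the Erdős–Rényi law [10], refined in [11]. That law concerns one given statistic, whereas our lower bounds cover all detectors. For a perfect preview, our exponents are those of Chernoff [12] and Hoeffding [13]. A min–max of divergences similar to our constant $J$ occurs in asynchronous communication [14]. Our test adapts the dynamic CuSum test for transient changes [15], and our opponent uses rejection sampling as in [16].

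Section II states the problem. Section III analyzes the proposed test. Section IV contains the lower bound and its refinements. Section V treats a Gaussian example, and Section VI concludes.

## II. Quickest Change Detection with an Anticipating Change-Point

Let $(Y_n^0,Y_n^1,V_n)$, $n\in\mathbb N$, be i.i.d. triples. The random vectors $Y^0_n$ and $Y^1_n$ have densities $f_0$ and $f_1$, and the *preview* $V_n$ takes values in a Polish space. The joint law within a triple is arbitrary. If the change occurs at $\nu$, the observations are

$$X_n=\begin{cases}Y_n^0,&n<\nu,\\ Y_n^1,&n\ge\nu.\end{cases}\tag{1}$$

For deterministic $\nu\in\mathbb N\cup\{\infty\}$ this is the model of [3], with law $\mathbb P_\nu$. A detector $\tau$ is a stopping time of the observations. It may use private randomness, but it does not see the previews. We write $\tau^{(\nu)}$ for its value on the sequence (1).

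For $h\in\{0,1,\dots,\infty\}$, let $\mathcal G_n$ be generated by the triples with index below $n$, by $V_n,\dots,V_{n+h-1}$, and by the opponent's own independent randomness. A random $\nu$ is *admissible* if $\{\nu=n\}\in\mathcal G_n$ for all $n$. The latency $d_\tau(T,h)$ is the least $d\in\mathbb N$ such that

$$\mathbb P\big(\nu\le T-d,\ \tau^{(\nu)}\ge\nu+d\big)\le\delta_{\rm D}\quad\text{for every admissible }\nu.\tag{2}$$

We call the event in (2) a *miss*. It shrinks as $d$ grows. The quantity of interest is

$$d^*(T,h):=\min\{d_\tau(T,h):\ \mathbb P_\infty(\tau\le T)\le\delta_{\rm F}\}.\tag{3}$$

The minimizer may depend on $T$, $h$ and the law of the triples. A detector is *horizon-oblivious* if it does not depend on $T$ and satisfies $\mathbb P_\infty(\tau<\infty)\le\delta_{\rm F}$.

The preview is *perfect* if $V_n=Y_n^1$. If, in addition, $h=\infty$ and $\tau$ is not randomized, then (2) reads

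$$\mathbb P\big(\exists\,n\le T-d:\ \tau^{(n)}\ge n+d\big)\le\delta_{\rm D}.$$

This is the constraint of [3] with the quantifier over change-points moved inside the probability.

Throughout, $f_0$ and $f_1$ are distinct and mutually absolutely continuous, and $I:=D(f_1\|f_0)<\infty$. The levels $\delta_{\rm F},\delta_{\rm D}\in(0,1)$ are fixed, with $\delta_{\rm F}+\delta_{\rm D}<1$. We put $Z:=\log(f_1/f_0)$ and let $T\to\infty$ with $h/\log T\to\eta\in[0,\infty]$.

Let $P_V$ be the law of $V_n$, and let $K$ be the conditional law of $Y_n^1$ given $V_n$. For a law $Q$ of the preview, $QK$ denotes the induced law of the observation. Define

$$\mathcal E(\rho):=\inf\{D(QK\|f_0):D(Q\|P_V)\le\rho\},\qquad F(y):=y\,\mathcal E(1/y),\quad F(0):=0.\tag{4}$$

Informally, $F(y)\log T$ is the evidence that the opponent cannot remove from $y\log T$ previewed observations. The function $\mathcal E$ is convex and nonincreasing, with values in $[0,I]$. Hence $F$ is continuous and nondecreasing, and it is strictly increasing where it is positive. We show below that $F$ reaches $1$. Let $J$ solve $F(1/J)=1$, that is, $\mathcal E(J)=J$. Equivalently,

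$$J=\inf_Q\max\{D(Q\|P_V),\,D(QK\|f_0)\}.$$

Set

$$\ell(\eta):=\begin{cases}\eta+\dfrac{1-F(\eta)}{I},&\eta<1/J,\\[2mm] 1/J,&\eta\ge1/J.\end{cases}\tag{5}$$

For $x>0$ and $y=\min\{x,\eta\}$, the quantity $F(y)+I(x-y)$ is then below $1$ if $x<\ell(\eta)$, and above $1$ if $x>\ell(\eta)$.

For a perfect preview, $F$ can be expressed through the function $\Lambda(\theta):=\log\mathbb E_{f_1}[e^{-\theta Z}]$ used in [3]. This function is strictly convex on $[0,1]$ and vanishes at both ends. Let $\theta_*$ be its minimizer, so that $\Gamma:=-\Lambda(\theta_*)$ is the Chernoff information. For $\theta\in(0,1)$, let $p_\theta:=f_1e^{-\theta Z-\Lambda(\theta)}$. Then $\mathbb E_{p_\theta}[Z]=-\Lambda'(\theta)$, and

$$D(p_\theta\|f_1)=\theta\Lambda'(\theta)-\Lambda(\theta)$$

increases strictly and continuously from $0$ to $I':=D(f_0\|f_1)\in(0,\infty]$. Whenever its left side is finite, we have the identity

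$$\theta D(Q\|f_0)+(1-\theta)D(Q\|f_1)=D(Q\|p_\theta)-\Lambda(\theta).$$

It shows that $p_\theta$ attains $\mathcal E(\rho)$ at $\rho=D(p_\theta\|f_1)$. For $\rho\ge I'$ one can take $Q=f_0$. Thus, with $\theta_y$ defined by $yD(p_{\theta_y}\|f_1)=1$,

$$F(y)=0\ \text{ for }y\le1/I',\qquad F(y)=1-y\Lambda'(\theta_y)>0\ \text{ for }y>1/I'.\tag{6}$$

In particular $F(1/\Gamma)=1$, so $J=\Gamma$. For any other preview, $D(QK\|f_1)\le D(Q\|P_V)$, so $F$ is at least as large as in (6). Hence $J$ always exists, and $\Gamma\le J\le I$.

## III. Performance of the Cascaded CuSum Detector

An opponent can make the first post-change observations resemble a law other than $f_1$. The detector therefore faces, in effect, a transient phase followed by a persistent one. Following the idea of [15], we use one CuSum statistic for each phase.

Let $g$ be a bounded measurable function with $a:=\mathbb E_{f_0}[e^{g}]<1$. Starting from $U_0=W_0=0$, define

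$$U_n=\max\{U_{n-1}+g(X_n),\,0\},\qquad W_n=\max\{W_{n-1}+Z(X_n),\,U_n\}.\tag{7}$$

Let $w_n:=1/\log_2(n+2)-1/\log_2(n+3)$ for $n\ge0$. These weights decrease, sum to $1$, and satisfy $\log(1/w_n)=\log n+2\log\log n+O(1)$. The *cascaded CuSum test* is

$$\tau_g:=\inf\{n\in\mathbb N:W_n\ge\beta(n)\},\qquad\beta(n):=\log\frac1{(1-a)\,\delta_{\rm F}\,w_n}.\tag{8}$$

**Theorem 1 (Cascaded CuSum Test: False Alarm Probability).** *For every such $g$, $\mathbb P_\infty(\tau_g<\infty)\le\delta_{\rm F}$.*

*Proof.* Unrolling (7) gives

$$U_j=\max_{0\le k\le j}\sum_{i=j-k+1}^jg(X_i),\qquad W_n=\max_{0\le j\le n}\Big\{U_j+\sum_{i=j+1}^nZ(X_i)\Big\}.$$

Therefore

$$\begin{aligned}\mathbb P_\infty(\tau_g<\infty)&\overset{(a)}\le\sum_{j\ge0}\mathbb P_\infty\Big(\sup_{n\ge j}e^{U_j}\prod_{i=j+1}^ne^{Z(X_i)}\ge e^{\beta(j)}\Big)\\&\overset{(b)}\le\sum_{j\ge0}e^{-\beta(j)}\,\mathbb E_\infty[e^{U_j}]\overset{(c)}\le\delta_{\rm F}.\end{aligned}$$

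Step (a) holds because $\beta$ increases. Step (b) is Ville's maximal inequality for nonnegative martingales [17]. Step (c) uses $\mathbb E_\infty[e^{U_j}]\le\sum_{k\ge0}a^k=1/(1-a)$. ∎

Fix a countable algebra that generates the Borel sets of the observation space. Let $\mathcal S$ be the countable set of rational-valued simple functions $g$ over this algebra with $\mathbb E_{f_0}[e^g]<1$. Write $\bar g(v):=\mathbb E[g(Y_1^1)\mid V_1=v]$.

**Theorem 2 (Cascaded CuSum Test: Latency).** *For every $x>\ell(\eta)$ there is a $g\in\mathcal S$, not depending on $\delta_{\rm F}$ or $\delta_{\rm D}$, such that $d_{\tau_g}(T,h)\le\lceil x\log T\rceil$ for all large $T$.*

*Proof.* Let $d=\lceil x\log T\rceil$, $k=\min\{h,d\}$ and $y=\min\{x,\eta\}$, so that $k/\log T\to y$. For $g\in\mathcal S$, define

$$A_n=\sum_{i=n}^{n+k-1}\bar g(V_i),\qquad B_n=\sum_{i=n}^{n+k-1}\big(g(Y_i^1)-\bar g(V_i)\big),\qquad C_n=\sum_{i=n+k}^{n+d-1}Z(Y_i^1).$$

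We first choose $g$ and a number $u$ such that

$$yu+I(x-y)>1\qquad\text{and}\qquad T\,\mathbb P(A_1<ku)\to0.\tag{9}$$

If $y=0$, take $g\equiv-1$ and $u=-1$. If $y>0$, then $F(y)+I(x-y)>1$, so the first condition holds for some $u<\mathcal E(1/y)$. Lemma 1 in Appendix A provides $g\in\mathcal S$ and $s>0$ with

$$su+\log\mathbb E[e^{-s\bar g(V_1)}]<-1/y.$$

The second condition now follows from the Chernoff bound.

Put $t=(\log T)^{2/3}$. For every admissible $\nu$,

$$\begin{aligned}\mathbb P(\text{miss})&\overset{(a)}\le\sum_{n\le T-d}\mathbb P\big(\nu=n,\ A_n+B_n+C_n<\beta(T)\big)\\&\le T\,\mathbb P(A_1<ku)+\sum_n\mathbb P(\nu=n,\ B_n<-t)\\&\qquad+\sum_n\mathbb P\big(\nu=n,\ C_n<\beta(T)-ku+t\big)\\&\overset{(b)}\le T\,\mathbb P(A_1<ku)+\frac{k\|g\|_\infty^2}{t^2}+\mathbb P\big(C_1<\beta(T)-ku+t\big).\end{aligned}\tag{10}$$

Step (a) holds because $W_{n+d-1}\ge A_n+B_n+C_n$ when $\nu=n$. In step (b) we condition on $\mathcal G_n$. The summands of $B_n$ are then independent and centered, so Chebyshev's inequality applies. The sum $C_n$ is empty unless $k=h$, and in either case it is independent of $\mathcal G_n$.

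The first two terms of (10) tend to zero. So does the third, because $C_1/\log T\to I(x-y)$ in probability, whereas $(\beta(T)-ku+t)/\log T\to1-yu<I(x-y)$. ∎

Enumerate $\mathcal S=\{g_1,g_2,\dots\}$, run $\tau_{g_j}$ at level $2^{-j}\delta_{\rm F}$, and let $\tau^\circ:=\inf_j\tau_{g_j}$. This detector depends only on $f_0$, $f_1$ and $\delta_{\rm F}$. By Theorems 1 and 2, it is horizon-oblivious, and for every preview and every $\eta$,

$$\limsup_{T\to\infty}\frac{d_{\tau^\circ}(T,h)}{\log T}\le\ell(\eta).\tag{11}$$

Against the strongest opponent, a single CuSum statistic suffices. Use the increments $\log(p_{\theta_*}/f_0)=(1-\theta_*)Z+\Gamma$ and the threshold $\beta_0(n)=\log(1/(\delta_{\rm F}w_n))$. False alarms are controlled as in Theorem 1. By the Chernoff bound, $d$ post-change increments sum to less than $\beta_0(T)$ with probability at most $\exp\{(\theta_*\beta_0(T)-\Gamma d)/(1-\theta_*)\}$. A union bound over change-points shows that, for every preview and every $h$, the latency is at most

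$$\left\lceil\frac{\theta_*\beta_0(T)+(1-\theta_*)\log(T/\delta_{\rm D})}{\Gamma}\right\rceil=\frac{\log T}{\Gamma}\,(1+o(1)).\tag{12}$$

## IV. Information-Theoretic Lower Bound on the Latency

We now show that no detector improves on (11), even one that is randomized and knows $T$, $h$ and the law of the previews.

**Theorem 3 (Lower Bound for the Latency).** *For every preview and every $\eta\in[0,\infty]$,*

$$\liminf_{T\to\infty}\frac{d^*(T,h)}{\log T}\ge\ell(\eta).$$

*Proof.* Fix $0<x<\ell(\eta)$. Let $d=\lfloor x\log T\rfloor$, $k=\min\{h,d\}$ and $y=\min\{x,\eta\}$. There are a law $Q$ and a number $\gamma$ with

$$yD(Q\|P_V)<1,\qquad yD(QK\|f_0)+I(x-y)<\gamma<1.\tag{13}$$

For $y>0$, this follows from $F(y)+I(x-y)<1$ and the continuity of $\mathcal E$ at $1/y$. For $y=0$, take $Q=P_V$.

Let $\mathcal N$ be the set of multiples of $d$ in $(T/2,T-d]$, and let $M=|\mathcal N|=T^{1-o(1)}$. Put $R=(QK)^{\otimes k}\otimes f_1^{\otimes(d-k)}$. Let $\mathbb Q_n$ be the law under which $(X_1,\dots,X_{n+d-1})\sim f_0^{\otimes(n-1)}\otimes R$.

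By Lemma 2 in Appendix B, for each $\kappa>0$ there is an admissible $\nu$ such that every detector with $\mathbb P_\infty(\tau\le T)\le\delta_{\rm F}$ satisfies

$$\mathbb P(\text{miss})\ge1-\delta_{\rm F}-e^{-\kappa}-o(1)-\frac\kappa M\sum_{n\in\mathcal N}\mathbb Q_n(n\le\tau<n+d).\tag{14}$$

Let $\mathcal B=\{dR/df_0^{\otimes d}>T^\gamma\}$. Then

$$\begin{aligned}\frac1M\sum_{n\in\mathcal N}\mathbb Q_n(n\le\tau<n+d)&\overset{(a)}\le R(\mathcal B)+\frac{T^\gamma}M\sum_{n\in\mathcal N}\mathbb P_\infty(n\le\tau<n+d)\\&\overset{(b)}\le R(\mathcal B)+\frac{T^\gamma}M\overset{(c)}\longrightarrow0.\end{aligned}$$

Step (a) is a change of measure on the complement of $\mathcal B$. Step (b) holds because the windows are disjoint. Step (c) follows from (13) and the law of large numbers.

Choose $\kappa$ with $e^{-\kappa}<1-\delta_{\rm F}-\delta_{\rm D}$. For large $T$, the right side of (14) then exceeds $\delta_{\rm D}$ for all such detectors, so $d^*(T,h)>d$. ∎

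Combining Theorem 3 with (11) gives the main result.

**Corollary 1.** *For every preview and every $\eta\in[0,\infty]$,*

$$\lim_{T\to\infty}\frac{d^*(T,h)}{\log T}=\lim_{T\to\infty}\frac{d_{\tau^\circ}(T,h)}{\log T}=\ell(\eta).$$

The same opponent determines the latency of the TVT-CuSum test. For $r>1$, this test is

$$\tau_r:=\inf\Big\{n:\widetilde W_n\ge\log\frac{\zeta(r)n^r}{\delta_{\rm F}}\Big\},\qquad\widetilde W_n:=\max_{1\le j\le n}\sum_{i=j}^nZ(X_i),$$

where $\zeta(r)=\sum_{i\ge1}i^{-r}$. It satisfies $\mathbb P_\infty(\tau_r<\infty)\le\delta_{\rm F}$ [3, Theorem 1].

**Theorem 4 (Latency of the TVT-CuSum Test).** *For a perfect preview, $d_{\tau_r}(T,h)/\log T$ converges to the unique root $x=\ell_r(\eta)$ of*

$$\big(F(y)-1\big)^++I(x-y)=r,\qquad y=\min\{x,\eta\}.\tag{15}$$

*Moreover, $\lim_{r\downarrow1}\ell_r(\eta)=\ell(\eta)$ if and only if $\eta\le1/I'$.*

*Proof.* The left side of (15) is continuous and unbounded in $x$, and it is strictly increasing where it is positive. Hence the root is unique and continuous in $r$. Given $x$, define $d$, $k$ and $y$ as in the proof of Theorem 3.

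Let $x>\ell_r(\eta)$. If $F(y)\le1$, then $I(x-y)>r$. The $d-k$ observations beyond the preview are independent of $\mathcal G_n$, and by themselves they raise an alarm with probability tending to one.

If $F(y)>1$, choose $v<F(y)-1=-y\Lambda'(\theta_y)$ with $v+I(x-y)>r$. The Chernoff bound at $\theta_y$ gives

$$T\,\mathbb P\Big(\sum_{i=1}^kZ(Y_i^1)<v\log T\Big)\le T^{1+\theta_yv+y\Lambda(\theta_y)+o(1)}=T^{\theta_y(v+y\Lambda'(\theta_y))+o(1)}\to0.$$

As in (10), the probability of a miss tends to zero, uniformly over admissible $\nu$.

Now let $x<\ell_r(\eta)$. There is a law $Q=p_\theta$ with

$$yD(Q\|f_1)<1,\qquad r':=y\,(\mathbb E_Q[Z])^++I(x-y)<r.$$

Indeed, if $y>1/I'$, then by (6) we may take $\theta$ slightly below $\theta_y$. Otherwise take $\theta=\theta_*$, noting that $\Gamma<I'$.

Under $\mathbb Q_n$, the strong law of large numbers bounds all sums of $Z(X_i)$ over subintervals of $[n,n+d-1]$ simultaneously by $(r'+o(1))\log T$, in probability. Ville's inequality, applied in reversed time, gives $\mathbb P_\infty(\widetilde W_{n-1}>w)\le e^{-w}$. For $n\in\mathcal N$ the thresholds in the window exceed $r\log(T/2)$. Thus $\mathbb Q_n(n\le\tau_r<n+d)\to0$ uniformly in $n\in\mathcal N$. By Lemma 2, $d_{\tau_r}(T,h)>d$ for large $T$.

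Finally, if $\eta\le1/I'$, then $F(y)=0$, and (15) with $r=1$ has the root $\ell(\eta)$. If $\eta>1/I'$, then $F(y)>0$ at $x=\ell(\eta)$, so the left side of (15) is below $1$ there. ∎

Equation (15) says that the TVT-CuSum test discards the first $\log T$ nats of the evidence left in the previewed observations.

For the strongest opponent we can go beyond the first order. Restricting $\nu$ to disjoint windows loses a factor $d$ in the number of opportunities, so overlapping windows must now be used.

**Theorem 5 (Second-Order Latency).** *Let the preview be perfect and $h=\infty$. Then*

$$d^*(T,\infty)=\frac{\log T-\frac12\log\log T}{\Gamma}+O(1).\tag{16}$$

*Among horizon-oblivious detectors,*

$$\min_\tau\ \limsup_{T\to\infty}\frac{\Gamma\,d_\tau(T,\infty)-\log T}{\log\log T}=\theta_*-\frac12.\tag{17}$$

*Proof.* For a window length $d$ and a level $b$, write

$$S_n^i=\sum_{j=n}^{n+d-1}Z(Y_j^i),\qquad\psi_n=e^{S_n^0-b}\,\mathbf 1\{S_n^0\le b\},\qquad\pi_d(b)=\frac{e^{\theta_*b-\Gamma d}}{\sqrt d}.$$

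The estimates we need are collected in Lemma 3 in Appendix C. The letter $c$ denotes positive constants that depend only on $f_0$ and $f_1$.

*Upper bounds.* Given $m\in\mathbb N$ and $b\ge0$, consider the test that stops at the first $n\in[d,m]$ with $\sum_{i=n-d+1}^nZ(X_i)>b$. By Lemma 3(i) and union bounds, its false alarm probability is at most $cme^{-b}\pi_d(b)$. For $T\le m$ and any $\nu$, its miss probability is at most $cm\pi_d(b)$.

Take the least $d$ with $cm\pi_d(b)\le\min\{\delta_{\rm F},\delta_{\rm D}\}$. For $b=O(\log\log m)$,

$$\Gamma d=\log m+\theta_*b-\tfrac12\log\log m+O(1).$$

The choice $m=T$, $b=0$ gives the upper bound in (16).

For (17), stop at the earliest alarm of the tests with $m=2^j$ and $b=\log(1/w_j)$, $j\ge0$. The total false alarm probability is at most $\sum_jw_j\delta_{\rm F}=\delta_{\rm F}$. The test with $j=\lceil\log_2T\rceil$ has $b=(1+o(1))\log\log T$, which gives the upper bound.

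*Lower bounds.* Suppose that $\mathbb P_\infty(\tau\le T)\le\delta_{\rm F}$ and that (2) holds for a large $d$. Let $|b|\le\sqrt d$. Let $\mathcal N'$ be the set of all integers in $(T/2,T-d]$, and put

$$\lambda=|\mathcal N'|\,\pi_d(b),\qquad\delta_T=\mathbb P_\infty(T/2<\tau\le T).$$

The opponent takes $\nu$ to be the first $n\in\mathcal N'$ with $S_n^1\le b$, and $\nu=\infty$ if there is none.

Windows at distance $d$ or more are independent. By Lemma 3(ii) and (iii), the number of such $n$ has mean at least $\lambda/c$ and variance at most $c\lambda$. Chebyshev's inequality gives $\mathbb P(\nu=\infty)\le c/\lambda$.

Let $H=\sum_{n\in\mathcal N'}\psi_n\mathbf 1\{n\le\tau^{(\infty)}<n+d\}$. Then

$$\begin{aligned}\mathbb P\big(\nu\le\tau^{(\nu)}<\nu+d\big)&\le\sum_{n\in\mathcal N'}\mathbb P\big(S_n^1\le b,\ n\le\tau^{(n)}<n+d\big)\\&\overset{(a)}=e^b\,\mathbb E[H]\overset{(b)}\le e^b\sqrt{\delta_T\,\mathbb E[H^2]}\overset{(c)}\le c\sqrt{\lambda e^b\delta_T}.\end{aligned}$$

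Step (a) changes the measure from $\mathbb P_n$ to $\mathbb P_\infty$. Step (b) is the Cauchy–Schwarz inequality, since $H=0$ unless $T/2<\tau^{(\infty)}\le T$. Step (c) uses Lemma 3(iii) and the bound $H^2\le\sum\psi_n\psi_{n'}$, where the sum runs over $n,n'\in\mathcal N'$ with $|n-n'|<d$.

An alarm before a finite $\nu$ implies $\tau^{(\infty)}\le T$. We conclude that

$$1-\delta_{\rm F}-\delta_{\rm D}\le\frac c\lambda+c\sqrt{\lambda e^b\delta_T}.\tag{18}$$

Now suppose that $\delta_T\le\varepsilon$ for some $\varepsilon\in[1/\log_2T,\,1]$. For constants $\lambda_0$ and $b_0$, put $b=\log(1/\varepsilon)-b_0$, and let $d$ be the largest integer with $T\pi_d(b)\ge3\lambda_0$. For large $T$ we have $|b|\le\sqrt d$ and $T/3\le|\mathcal N'|\le T$. Since $\pi_d(b)/\pi_{d+1}(b)\le\sqrt2\,e^\Gamma$, it follows that

$$\lambda_0\le\lambda\le3\sqrt2\,e^\Gamma\lambda_0,\qquad e^b\delta_T\le e^{-b_0}.$$

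If first $\lambda_0$ and then $b_0$ are chosen large, (18) fails. Hence (2) fails for this $d$, and

$$\Gamma\,d_\tau(T,\infty)\ge\log T+\theta_*\log(1/\varepsilon)-\tfrac12\log\log T-O(1).$$

Taking $\varepsilon=1$ proves (16). A horizon-oblivious detector has $\sum_j\delta_{2^j}\le\delta_{\rm F}$, so $\delta_{2^j}\le1/j$ for infinitely many $j$. Taking $T=2^j$ and $\varepsilon=1/j$ for these $j$ proves (17). ∎

## V. Gaussian Example

Let $Y_n^0=\xi_n$ and $Y_n^1=\mu+\xi_n$, where $\xi_n$ and $V_n$ are jointly Gaussian, each standard, with correlation $\varrho\in[0,1]$. Here $I=\mu^2/2$.

A law with mean $m$ has divergence at least $m^2/2$ from the standard normal law, with equality for a shifted standard normal. If $Q$ has mean $m$, then $QK$ has mean $\mu+\varrho m$. Shifted normals are therefore optimal in (4), and

$$F(y)=\big[(\sqrt{Iy}-\varrho)^+\big]^2.$$

With $t=I\eta$, Corollary 1 gives

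$$I\,\ell(\eta)=\begin{cases}1+t,&t\le\varrho^2,\\1-\varrho^2+2\varrho\sqrt t,&\varrho^2\le t\le(1+\varrho)^2,\\(1+\varrho)^2,&t\ge(1+\varrho)^2.\end{cases}\tag{19}$$

The table lists the limiting latency in units of $(\log T)/I$, computed from (15) and (19).

| $t=I\eta$ | $0$ | $1$ | $9/4$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
| Optimum, $\varrho=1/2$ | 1 | 1.75 | 2.25 | 2.25 | 2.25 |
| Optimum, $\varrho=1$ | 1 | 2 | 3 | 4 | 4 |
| TVT-CuSum, $r\downarrow1$, $\varrho=1$ | 1 | 2 | 3.25 | 5 | 5.83 |
| TVT-CuSum, $r=2$, $\varrho=1$ | 2 | 3 | 4.25 | 6 | 7.46 |

Weak forecasts are already costly. A long preview that explains $1\%$ of the noise variance has $\varrho=0.1$ and raises the optimal latency by $21\%$.

A perfect and unlimited preview multiplies the optimal latency by four, whereas the TVT-CuSum test has the constant $(1+\sqrt{1+r})^2$. Here $\theta_*=1/2$, so by (12) the first-order optimum is attained by a CuSum test designed for a shift of $\mu/2$.

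## VI. Conclusion

We determined the first-order latency of finite horizon change detection when the change is timed using a preview of the data. As the opponent's foresight improves, the governing constant moves from the Kullback–Leibler divergence to the Chernoff information. To first order, the detector loses nothing by not knowing the horizon or the preview. For a perfect and unlimited preview, not knowing the horizon costs $(\theta_*/\Gamma)\log\log T$, in the sense of (17).

Lower-order terms for noisy or short previews are not determined here. The universal detector $\tau^\circ$ combines countably many statistics, and a finite implementation with the same guarantee would be useful. Previews whose quality decays with the lead time are another natural extension.

## Appendix A. Proof of Lemma 1

**Lemma 1.** *If $\rho>0$ and $u<\mathcal E(\rho)$, then there are $g\in\mathcal S$ and $s>0$ with*

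$$su+\log\mathbb E[e^{-s\bar g(V_1)}]<-\rho.\tag{20}$$

*Proof.* Identify $\mathcal Q=\{Q:D(Q\|P_V)\le\rho\}$ with a set of densities in $L^1(P_V)$. This set is convex, closed and uniformly integrable, so it is weakly compact by the Dunford–Pettis theorem. For bounded measurable $g$, consider

$$\mathbb E_Q[\bar g]-\log\mathbb E_{f_0}[e^g].$$

Its supremum over $g$ is $D(QK\|f_0)$, by the Donsker–Varadhan formula [18]. It is affine and weakly continuous in $Q$, and it is concave and continuous in $g$ for the supremum norm. Sion's theorem [19] therefore allows the minimum over $\mathcal Q$ and the supremum over $g$ to be exchanged. After adding a constant to $g$, we obtain a bounded $g$ with

$$\mathbb E_{f_0}[e^g]<1,\qquad m:=\min_{Q\in\mathcal Q}\mathbb E_Q[\bar g]>u.$$

Let $L(s)=\log\mathbb E[e^{-s\bar g(V_1)}]$ and $dQ_s=e^{-s\bar g-L(s)}dP_V$. Then

$$L(s)=-s\,\mathbb E_{Q_s}[\bar g]-D(Q_s\|P_V).$$

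The last divergence is continuous in $s$ and vanishes at $s=0$. If it equals $\rho$ for some $s>0$, then $L(s)\le-sm-\rho$, which gives (20). Otherwise every $Q_s$ lies in $\mathcal Q$, so $L(s)\le-sm$, and (20) holds for large $s$.

Finally, $g$ is a limit in $L^1(f_0+f_1)$ of uniformly bounded rational-valued simple functions over the chosen algebra. Their conditional means converge to $\bar g$ in $L^1(P_V)$. The strict inequalities $\mathbb E_{f_0}[e^g]<1$ and (20) are thus eventually preserved, and $g$ may be taken in $\mathcal S$. ∎

## Appendix B. Proof of Lemma 2

**Lemma 2.** *Let $x,\kappa>0$, and define $d,k,y,\mathcal N,M$ as in the proof of Theorem 3. Let $Q$ satisfy $D(Q\|P_V)<\infty$ and $yD(Q\|P_V)<1$, and define $\mathbb Q_n$ from $Q$ as in that proof. Then there is an admissible $\nu$ for which (14) holds, uniformly over detectors with $\mathbb P_\infty(\tau\le T)\le\delta_{\rm F}$.*

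*Proof.* For $n\in\mathcal N$, let $L_n=\prod_{i=n}^{n+k-1}\frac{dQ}{dP_V}(V_i)$. The opponent accepts $n$ with probability $\min\{1,\kappa L_n/M\}$, using independent coins. Let $\nu$ be the first accepted time, or $\infty$ if none is accepted. This $\nu$ is admissible because $k\le h$.

Under $Q^{\otimes k}$, the ratio $\log L_n/\log T$ tends in probability to $yD(Q\|P_V)<1$. Each $n$ is therefore accepted with probability at least

$$\frac\kappa M\,Q^{\otimes k}(L_n\le M/\kappa)=\frac\kappa M\,(1-o(1)).$$

The windows are disjoint, so these events are independent, and $\mathbb P(\nu=\infty)\le e^{-\kappa}+o(1)$.

Next, drop the requirement that earlier times were rejected:

$$\mathbb P\big(\nu=n,\ n\le\tau^{(n)}<n+d\big)\le\frac\kappa M\,\mathbb E\big[L_n\mathbf 1\{n\le\tau^{(n)}<n+d\}\big]=\frac\kappa M\,\mathbb Q_n(n\le\tau<n+d).$$

Finally, on $\{\nu<\infty,\ \tau^{(\nu)}<\nu\}$ we have $\tau^{(\infty)}=\tau^{(\nu)}\le T$, so this event has probability at most $\delta_{\rm F}$. All remaining outcomes are misses, which proves (14). ∎

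## Appendix C. Proof of Lemma 3

**Lemma 3.** *In the notation of the proof of Theorem 5, there is a constant $c$ such that for all $d\in\mathbb N$ and $b\in\mathbb R$:*

*(i) $\mathbb P(S_1^1\le b)\le c\,\pi_d(b)$ and $\mathbb P(S_1^0>b)\le c\,e^{-b}\pi_d(b)$.*

*(ii) $\mathbb P(S_1^1\le b)\ge\pi_d(b)/c$, provided that $d\ge c$ and $|b|\le\sqrt d$.*

*(iii) $\sum_{j=0}^{d-1}\mathbb P(S_1^1\le b,\ S_{1+j}^1\le b)\le c\,\pi_d(b)$ and $\sum_{j=0}^{d-1}\mathbb E[\psi_1\psi_{1+j}]\le c\,e^{-b}\pi_d(b)$.*

Parts (i) and (ii) are standard estimates of Bahadur–Rao type [20]. Part (iii) is an overlap estimate of the kind used for Erdős–Rényi laws [11].

*Proof.* Write $\theta=\theta_*$. Let $\mathbb P_*$ make the observations i.i.d. with density $p_\theta$, let $\Sigma_m$ be the sum of $Z$ over the first $m$ of them, and let $S=\Sigma_d$. Under $\mathbb P_*$, $Z$ has mean zero, positive variance and finite moments of all orders.

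By the Berry–Esseen theorem, $\Sigma_m$ falls in any given unit interval with probability at most $c/\sqrt m$. Summing over unit intervals gives, for each $\alpha>0$,

$$\sup_{t\in\mathbb R}\mathbb E_*\big[e^{-\alpha|\Sigma_m-t|}\big]\le c_\alpha/\sqrt m.\tag{21}$$

The densities of $f_1^{\otimes d}$ and $f_0^{\otimes d}$ with respect to $p_\theta^{\otimes d}$ are $e^{\theta S-\Gamma d}$ and $e^{-(1-\theta)S-\Gamma d}$. Part (i) follows from (21).

For (ii), the Berry–Esseen theorem gives a constant $c_0$ such that $\mathbb P_*(b-c_0<S\le b)\ge1/\sqrt d$ whenever $|b|\le\sqrt d$ and $d$ is large. Hence $\mathbb P(S_1^1\le b)\ge e^{-\theta c_0}\pi_d(b)$.

For (iii), let the first window be drawn from $f_1$. The window shifted by $j$ has sum $S-\Sigma_j+B$, where $B$ is an independent sum of $j$ values of $Z$. Draw these $j$ further observations from $f_i$, and consider

$$G_j(i,s):=\mathbb E\big[\mathbf 1\{S\le b\}\,e^{s(S-\Sigma_j+B-b)}\big].$$

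Since $\mathbf 1\{z\le0\}\le e^{-\theta z/2}$ and $e^z\mathbf 1\{z\le0\}\le e^{(1-\theta)z/2}$, we have

$$\mathbb P(S_1^1\le b,\ S_{1+j}^1\le b)\le G_j\big(1,-\tfrac\theta2\big),\qquad e^b\,\mathbb E[\psi_1\psi_{1+j}]\le G_j\big(0,\tfrac{1-\theta}2\big).$$

In the second inequality, the factor $e^{S_1^0}$ has been used to change the law of the first window from $f_0$ to $f_1$.

In both cases $\theta+s>0$. Change the measure to $\mathbb P_*$, condition on $\Sigma_j$, and apply (21) to the other $d-j$ terms:

$$G_j(i,s)=e^{\theta b-\Gamma d}\,\mathbb E[e^{sB}]\;\mathbb E_*\big[\mathbf 1\{S\le b\}\,e^{(\theta+s)(S-b)}e^{-s\Sigma_j}\big]\le c\,e^{\theta b-\Gamma d}\frac{q^j}{\sqrt{d-j}},$$

where $q=\mathbb E_{f_i}[e^{sZ}]\,\mathbb E_*[e^{-sZ}]$. In the two cases, $\log q$ equals

$$2\Lambda\big(\tfrac\theta2\big)-\Lambda(\theta)\qquad\text{and}\qquad2\Lambda\big(\tfrac{1+\theta}2\big)-\Lambda(\theta),$$

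respectively. Both are negative, because $\Lambda$ is strictly convex and $\Lambda(0)=\Lambda(1)=0$. Since $d/(d-j)\le j+1$, we obtain $\sum_{j<d}q^j/\sqrt{d-j}\le c/\sqrt d$, which proves (iii). ∎
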